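# A Volumetric Forward-Backward Algorithm and the Complexity of Convex Minimization under Pointwise Spectral Bounds in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $f+g$ on an infinite-dimensional Hilbert space, where both functions are convex and a minimizer lies within a known distance $R$ of the starting point. At every point, the $j$-th eigenvalue of the Hessian of $f$ is assumed to be at most $\lambda_j$, while the eigenvectors may vary arbitrarily. Only evaluations of $f$ and $\nabla f$ are counted. For every nonincreasing sequence with $\lambda_1<\infty$, we show that the deterministic complexity of reaching accuracy $\varepsilon$ is $\min_m m\,(1+R\sqrt{\lambda_m/\varepsilon})$, up to logarithmic factors. For quadratic functions, the two factors are known to add rather than multiply. When $\lambda_j=Lj^{-q}$ with $q\neq2$, the optimal error after $k$ evaluations has the exact order $LR^2k^{-\max\{2,q\}}$. At $q=2$, our bounds differ by a factor $\log k$. Thus FISTA is optimal for $q<2$, and for $q>2$ it is beaten by a new forward-backward algorithm whose stepsizes come from a volumetric barrier. This algorithm does not use the numbers $\lambda_j$. It keeps its asymptotic rate when finitely many of them are infinite, provided that the gradient is bounded on bounded sets.

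**Keywords:** convex minimization; forward-backward splitting; oracle complexity; eigenvalue decay; volumetric barrier

## 1. Introduction

Consider, on a real Hilbert space $H$, the problem

$$\min_{x\in H}F(x),\qquad F=f+g,\tag{1}$$

where $f$ is convex and differentiable, and $g$ is proper, lower semicontinuous, and convex. We write $F_*$ for the optimal value and $R$ for a bound on the distance from the starting point $x^0$ to a minimizer. The basic method for (1) is the forward-backward iteration [1]

$$x^{k+1}=\operatorname{prox}_{\alpha_kg}\big(x^k-\alpha_k\nabla f(x^k)\big).$$

When $\nabla f$ is $L$-Lipschitz, its accelerated form FISTA [2] has error $O(LR^2/k^2)$. This order is optimal if nothing else is known about $f$ [3].

In 2016, Bello Cruz and Nghia [4] replaced the Lipschitz assumption by a line search. In 2020, Suantai, Kankam, and Cholamjiak [5] added a correction step.

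**Algorithm 1** ([5]). Fix $\delta\in(0,\frac12)$ and $\gamma\in(0,2)$. Backtrack on $\alpha_k$ until $y^k=\operatorname{prox}_{\alpha_kg}(x^k-\alpha_k\nabla f(x^k))$ satisfies $\alpha_k\|\nabla f(x^k)-\nabla f(y^k)\|\le\delta\|x^k-y^k\|$. Then set

$$d_k=x^k-y^k-\alpha_k\big(\nabla f(x^k)-\nabla f(y^k)\big),\qquad x^{k+1}=x^k-\gamma(1-\delta)\frac{\|x^k-y^k\|^2}{\|d_k\|^2}\,d_k .$$

Their goal was a faster method that needs no Lipschitz constant. They proved weak convergence when the stepsizes stay away from zero, and they tested the method on compressed sensing.

Two features of [5] suggest going further. Each step is a relaxed projection onto a half-space containing the solutions, and this half-space is then discarded. Also, the Hessian in the test problem is degenerate, whereas a Lipschitz constant records only its largest eigenvalue. We therefore ask how fast (1) can be solved when all the half-spaces are kept and the eigenvalues satisfy

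$$\mu_j\big(\nabla^2f(x)\big)\le\lambda_j\qquad\text{for all }x\in H\text{ and }j\ge1 .\tag{2}$$

For a quadratic $f$ and $g=0$, each large eigenvalue costs about one conjugate gradient step [6]. Liu, Zhao, Xu, Yue, and Fang [7] proved a bound for strongly convex quadratics which, after the usual regularization and up to logarithms, reads

$$\min_{m\ge1}\Big(m+R\sqrt{\lambda_m/\varepsilon}\Big).\tag{3}$$

They also considered convex functions with $\sup_x\sum_j\mu_j(\nabla^2f(x))^\alpha<\infty$. For these, they obtained $\widetilde O(\varepsilon^{-(7\alpha+2)/(14\alpha+7)})$ gradient evaluations under the additional assumption of a Lipschitz Hessian.

Other recent works gain speed from the singular values of one matrix [8], from the shape of the feasible set [9,10], or from low-dimensional structure of the gradients [11]. In these works the useful geometry is fixed. Under (2) it may change from point to point, and we know of no earlier dimension-free bound better than that of FISTA.

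This paper determines the number of evaluations of $f$ and $\nabla f$ needed under (2). The statements below concern deterministic methods in infinite dimensions, with $R$ known and $\lambda_1<\infty$.

- For every nonincreasing sequence $(\lambda_j)$, the complexity is, up to logarithms,
$$N(\varepsilon)=\min_{m\ge1}\;m\Big(1+R\sqrt{\lambda_m/\varepsilon}\Big).\tag{4}$$
The sum in (3) becomes a product.
- For $\lambda_j=Lj^{-q}$ and $q\ne2$, the optimal error is of order $LR^2k^{-\max\{2,q\}}$, with no logarithmic loss.
- For the class of [7] without the Lipschitz Hessian, and $\alpha\neq\frac12$, the complexity is of order $\varepsilon^{-\min\{\alpha,1/2\}}$. When $\alpha<1/\sqrt7$, this exponent is smaller than the one obtained in [7] with that assumption.

The upper bounds also allow finitely many $\lambda_j$ to be infinite, if $\nabla f$ is bounded on bounded sets. They therefore cover gradients that are not Lipschitz. The lower bound holds already for $g=0$.

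Several of our tools are borrowed. The volumetric barrier and its combination with the logarithmic barrier are due to Vaidya [12], and a regularized version appears in [13]. Algorithm 3 is an accelerated proximal scheme [14] in the contracting form of [15]. Touching a function from below is the standard device of viscosity solutions [16]. Lower bounds from smoothed maxima of orthonormal linear forms go back to [3,17], and the argument for randomized methods follows [18]. The new ingredients are Lemma 4, which controls gradients at many points by the spectrum at a single point, and the nested smoothing and its spectral estimate in Theorem 3.

Section 2 fixes the setting. Section 3 contains the algorithms and the three theorems. Section 4 derives the optimal rates and gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $B(x,R)$ for a closed ball, $\iota_B$ for an indicator function, and $u\otimes u$ for the operator $v\mapsto\langle u,v\rangle u$. The eigenvalues of a compact positive semidefinite operator $T$ are $\mu_1(T)\ge\mu_2(T)\ge\cdots$, padded with zeros. By the Courant–Fischer theorem, $\mu_j(T)\le c$ if and only if $\langle Tv,v\rangle\le c\|v\|^2$ on some closed subspace of codimension less than $j$. This lets us state (2) without second derivatives.

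**Definition 1.** Let $\lambda=(\lambda_j)$ satisfy $+\infty\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$. A continuous function $f:H\to\mathbb R$ has *profile* $\lambda$ if, for every $x\in H$ and every $j$ with $\lambda_j<\infty$, there is a closed subspace $E_j(x)$ of codimension less than $j$ such that

$$\limsup_{t\to0}\frac{f(x+tv)+f(x-tv)-2f(x)}{t^2}\le\lambda_j\|v\|^2\qquad\text{for all }v\in E_j(x).$$

For a convex $C^2$ function with compact Hessians, this is exactly (2). We use the following assumptions.

**(A1)** The function $f:H\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f$ is bounded on bounded sets. The function $g$ is proper, lower semicontinuous, and convex. The ball $B=B(x^0,R)$ contains a minimizer $x_*$ of $F$.

**(A2)** The function $f$ has profile $\lambda$.

If $\lambda_1<\infty$, then $\frac{\lambda_1}2\|\cdot\|^2-f$ is convex, by Schwarz's criterion on second symmetric derivatives applied along lines. Hence $\nabla f$ is $\lambda_1$-Lipschitz [19, Theorem 18.15].

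A *call* at $x$ returns $f(x)$ and $\nabla f(x)$. A method knows $x^0$, $R$, and $g$. Convex subproblems that involve only $g$ and earlier answers are solved exactly and are not counted.

If a self-adjoint operator $T$ differs from the identity $I$ by an operator of finite rank, then $\det T$ is its determinant on any finite-dimensional subspace containing the range of $T-I$. The first lemma consists of the Cauchy–Binet formula and the matrix determinant lemma.

**Lemma 1.** *Let $T$ be positive semidefinite, with $T-I$ of finite rank.*

1. *For any vectors $u_1,\dots,u_n$, there are numbers $d_J\ge0$, indexed by $J\subseteq\{1,\dots,n\}$, such that $\det(T+\sum_i\omega_iu_i\otimes u_i)=\sum_Jd_J\prod_{i\in J}\omega_i$ for all $\omega_i\geq 0$.*
2. *If $T$ is invertible, then $\det(T+u\otimes u)=(1+\langle T^{-1}u,u\rangle)\det T$.*

**Lemma 2** ([2]; the proof is valid in Hilbert spaces). *If (A1) holds and $\nabla f$ is $L$-Lipschitz, then FISTA with stepsize $1/L$ has error at most $2LR^2/(k+1)^2$ after $k\geq1$ calls.*

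## 3. Main Results

Assume (A1) and (A2). Fix an integer $n\ge1$, and put $r=10R/\sqrt n$ and $\bar g=g+\iota_B$.

Our first algorithm works with points $\zeta=(x,t)$ of the epigraph of $\bar g$. Each call at a point $x^i$ produces a number $c_i>0$ and an affine function $s_i$ on $H\times\mathbb R$. Put $a_i=(r\nabla f(x^i),1)$ and $P(v,\tau)=(v,0)$. Where $s_0,\dots,s_{k-1}$ are all positive, define

$$Q_k(\zeta)=P+\sum_{i<k}\frac{a_i\otimes a_i}{s_i(\zeta)^2},$$

$$\Phi_k(\zeta)=\frac1{10}\Big(\frac{\|x-x^0\|^2}{2r^2}-\sum_{i<k}\log\frac{s_i(\zeta)}{c_i}\Big)+\log\big(c_0^2\det Q_k(\zeta)\big).\tag{5}$$

Elsewhere, put $\Phi_k=+\infty$.

**Algorithm 2.** The input is $x^0$, $R$, and $n$.

**Step 0.** Choose a minimizer $y^0$ of $\langle\nabla f(x^0),\cdot\rangle+\bar g$, and put
$$c_0=f(y^0)-f(x^0)-\langle\nabla f(x^0),y^0-x^0\rangle .$$
Define $s_0(x,t)=c_0-\langle\nabla f(x^0),x-y^0\rangle-t+g(y^0)$. If $c_0=0$, return $y^0$.

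**Step 1.** For $k=1,\dots,n-1$, let $\zeta^k=(x^k,t_k)$ minimize $\Phi_k$ over $\operatorname{epi}\bar g$. Make a call at $x^k$, and put
$$c_k=8\big\langle Q_k(\zeta^k)^{-1}a_k,a_k\big\rangle^{1/2},\qquad s_k(x,t)=c_k-\langle\nabla f(x^k),x-x^k\rangle-t+t_k .$$

**Step 2.** Return a point $\hat x$ with the smallest value of $F$ among $y^0,x^1,\dots,x^{n-1}$.

The algorithm makes at most $n+1$ calls and does not use $\lambda$. We first show that its iterates are forward-backward steps and that each step raises the minimum of the potential.

**Lemma 3.** *Algorithm 2 is well defined. Suppose that $c_0>0$. For $1\le k<n$, we have $t_k=g(x^k)$, and there are stepsizes $\alpha_{k,i}>0$ with sum $\alpha_k$ such that*

$$x^k=\operatorname{prox}_{\alpha_k\bar g}\Big(x^0-\sum_{i<k}\alpha_{k,i}\nabla f(x^i)\Big).\tag{6}$$

*Moreover, $\Phi_n\ge(n-1)/500$ on $\operatorname{epi}\bar g$.*

**Proof.** The point $y^0$ exists by weak compactness of $B$. Its definition gives $s_0\le c_0$ on $\operatorname{epi}\bar g$.

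Let $\bar w$ be the mean of the vectors $\nabla f(x^i)$, $i<k$, with weights proportional to $s_i^{-2}$. Taking the Schur complement of the last diagonal entry of $Q_k$ gives, for $w=\bar w$, equality in

$$\det Q_k\le\Big(\sum_{i<k}s_i^{-2}\Big)\det\Big(I+r^2\sum_{i<k}\frac{(\nabla f(x^i)-w)\otimes(\nabla f(x^i)-w)}{s_i^2}\Big).\tag{7}$$

Replacing $\bar w$ by another vector adds a positive semidefinite operator. Hence (7) holds for every $w\in H$. The equality case also shows that $\det Q_k\ge s_0^{-2}$, so $Q_k$ is invertible and $\Phi_1\ge0$ on $\operatorname{epi}\bar g$.

By Lemma 1, $\log\det Q_k$ is the logarithm of a nonnegative combination of exponentials of the convex functions $-2\sum_{i\in J}\log s_i$. It is therefore convex, and it is nonincreasing in each $s_i$. Thus $\Phi_k$ is convex and smooth on its open domain, and it tends to $+\infty$ at the boundary.

The part of $\operatorname{epi}\bar g$ where $s_0>0$ is bounded. The domain of $\Phi_k$ contains $(y^0,g(y^0))$ if $k=1$, and $\zeta^{k-1}$ otherwise. Hence a minimizer $\zeta^k$ exists. Since $\Phi_k$ is strictly increasing in $t$, we have $t_k=g(x^k)$.

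Regard (5) as a function of $x$ and of the numbers $s_i$, and let $\alpha_{k,i}=-10r^2\,\partial\Phi_k/\partial s_i>0$ at $\zeta^k$. The first-order optimality condition becomes

$$0\in x^k-x^0+\sum_{i<k}\alpha_{k,i}\nabla f(x^i)+\alpha_k\partial\bar g(x^k),$$

which is (6).

It remains to show that $\Phi_{k+1}(\zeta)\ge\Phi_k(\zeta^k)+1/500$ for every $\zeta=(x,t)\in\operatorname{epi}\bar g$ in the domain of $\Phi_{k+1}$. Put

$$h=\Big(\frac{x-x^k}r,\;t-t_k\Big),\qquad e_i=\frac{s_i(\zeta)}{s_i(\zeta^k)}-1=-\frac{\langle a_i,h\rangle}{s_i(\zeta^k)},$$

$$\rho^2=\langle Q_k(\zeta^k)h,h\rangle=\frac{\|x-x^k\|^2}{r^2}+\sum_{i<k}e_i^2 .$$

For $e>-1$, we have $e-\log(1+e)\ge e^2/(2+2|e|)$. The optimality of $\zeta^k$ and the convexity of $\log\det Q_k$ therefore give

$$\Phi_k(\zeta)-\Phi_k(\zeta^k)\ge\frac1{10}\Big(\frac{\|x-x^k\|^2}{2r^2}+\sum_{i<k}\big(e_i-\log(1+e_i)\big)\Big)\ge\frac1{10}\cdot\frac{\rho^2}{2(1+\rho)} .$$

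The Cauchy–Schwarz inequality gives $s_k(\zeta)\le c_k(1+\rho/8)$. By Lemma 1,

$$\Phi_{k+1}(\zeta)-\Phi_k(\zeta^k)\ge\frac1{10}\Big(\frac{\rho^2}{2(1+\rho)}-\frac\rho8\Big)+\log\Big(1+\frac{\langle Q_k(\zeta)^{-1}a_k,a_k\rangle}{s_k(\zeta)^2}\Big).\tag{8}$$

If $\rho\ge\frac12$, the first bracket is at least $\rho/6-\rho/8\ge1/48$. The right side of (8) is then at least $1/480$.

If $\rho\le\frac12$, the first bracket is at least $\rho^2/3-\rho/8\ge-3/256$. In this case $Q_k(\zeta)\preceq4Q_k(\zeta^k)$ and $s_k(\zeta)\le17c_k/16$, so the last fraction in (8) is at least $1/289$. The right side is then at least $1/290-3/2560>1/500$. $\square$

We next need an upper bound for the determinant at the solution. The gradients in it come from different points, whose Hessians need not share any eigenvector. The following lemma finds one point whose spectrum controls all of them.

**Lemma 4.** *Let $\phi:H\to\mathbb R$ have profile $\lambda$, with $\phi(0)=0$. Let $\varepsilon>0$ and $u_0,\dots,u_{n-1}\in H$ satisfy*

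$$\phi(v)\ge\varepsilon\big(\langle u_i,v\rangle-1\big)\qquad\text{for all }v\text{ and }i.\tag{9}$$

*Then, for all $b,\eta>0$, there are $\theta_i\in(0,1]$ such that $T=\frac1n\sum_i\theta_i^2\,u_i\otimes u_i$ satisfies*

$$\sum_i\log\frac1{\theta_i}\le\frac nb,\qquad\mu_{j+1}(T)\le b\Big(\frac{\lambda_j}\varepsilon+\eta\Big)\quad(j\ge1).$$

**Proof.** Let $E$ be the span of the $u_i$. For $v\in E$, put $M(v)=\max_i\langle u_i,v\rangle$ and

$$\psi(v)=\min_{t>M(v)}\Big\{t-b-\frac bn\sum_i\log\frac{t-\langle u_i,v\rangle}b\Big\}.$$

The minimizer $t(v)$ is the unique solution of

$$\frac1n\sum_i\omega_i(v)=1,\qquad\omega_i(v)=\frac b{t(v)-\langle u_i,v\rangle}.\tag{10}$$

It is smooth by the implicit function theorem, and $t(v)\le M(v)+b$. Also, $\psi(0)=0$ and $\nabla\psi(v)=\frac1n\sum_i\omega_i(v)u_i$.

Define $\theta_i(v)=b/(M(v)+b-\langle u_i,v\rangle)$, so that $0<\theta_i(v)\le\min\{1,\omega_i(v)\}$. Testing the minimum at $t=M(v)+b$ and using (9), we get

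$$\Theta(v):=\frac{\phi(v)}\varepsilon+\frac\eta2\|v\|^2-\psi(v)\ \ge\ -1+\frac\eta2\|v\|^2+\frac bn\sum_i\log\frac1{\theta_i(v)} .\tag{11}$$

Hence $\Theta$ attains its minimum over $E$ at some point $\bar v$, and $\Theta(\bar v)\le\Theta(0)=0$. Take $\theta_i=\theta_i(\bar v)$ and $\omega_i=\omega_i(\bar v)$. The first conclusion follows from (11).

Let $h\in E$ be orthogonal to $\sum_i\omega_i^2u_i$. Differentiating (10) shows that the derivative of $t(\cdot)$ at $\bar v$ in the direction $h$ vanishes. Therefore

$$\langle\nabla^2\psi(\bar v)h,h\rangle=\frac1{bn}\sum_i\omega_i^2\langle u_i,h\rangle^2\ge\frac1b\langle Th,h\rangle .$$

Now let $\lambda_j<\infty$, and suppose also that $h\in E_j(\bar v)$. The second differences of $\Theta$ at its minimizer are nonnegative, so

$$\langle\nabla^2\psi(\bar v)h,h\rangle\le(\lambda_j/\varepsilon+\eta)\|h\|^2 .$$

The two conditions on $h$ define a subspace of codimension at most $j$ in $E$. Since $T$ vanishes on $E^\perp$, the Courant–Fischer theorem gives the second conclusion. $\square$

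From now on, $C=10^9$. We have not tried to optimize the constants.

**Theorem 1.** *Assume (A1) and (A2), and let $\|\nabla f(x)-\nabla f(y)\|\le G$ on $B$. Let $\varepsilon>0$. If, for some $m\ge1$,*

$$n\ge C\Big[m\log\Big(2+\frac{GR}\varepsilon\Big)+\sum_{j=m}^n\log\Big(1+\frac{\lambda_jR^2}\varepsilon\Big)\Big],\tag{12}$$

*then the output of Algorithm 2 satisfies $F(\hat x)-F_*\le\varepsilon$.*

**Proof.** Put $\zeta_*=(x_*,g(x_*))$ and $s_i^*=s_i(\zeta_*)$, and let

$$D_i=f(x_*)-f(x^i)-\langle\nabla f(x^i),x_*-x^i\rangle\ge0 .$$

The definitions give

$$s_0^*=F(y^0)-F_*+D_0,\qquad s_i^*=c_i+F(x^i)-F_*+D_i\quad(i\ge1).$$

Also, $s_0^*\le c_0\le GR$. In particular, $y^0$ is optimal if $c_0=0$.

Suppose that $F(\hat x)-F_*>\varepsilon$. Then $s_i^*\ge\varepsilon+D_i$ for all $i$, and $s_i^*\ge c_i$ for $i\ge1$. Define

$$u_i=\frac{\nabla f(x^i)-\nabla f(x_*)}{s_i^*},\qquad\phi(v)=f(x_*+v)-f(x_*)-\langle\nabla f(x_*),v\rangle .$$

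Write $\Gamma=\log(2+GR/\varepsilon)$, and let $\Sigma$ be the sum in (12). Lemma 3 and (7), with $w=\nabla f(x_*)$, give

$$\frac{n-1}{500}\le\Phi_n(\zeta_*)\le\frac n{2000}+\frac{21}{10}\Gamma+\log n+\log\det\Big(I+r^2\sum_iu_i\otimes u_i\Big).\tag{13}$$

By convexity, $\phi(v)\ge0$ and $\phi(v)\ge s_i^*\langle u_i,v\rangle-D_i$. Consequently,

$$\phi(v)\ge\frac\varepsilon{s_i^*}\phi(v)\ge\varepsilon\big(\langle u_i,v\rangle-1\big).$$

Apply Lemma 4 with $b=4000$ and $\eta=2\cdot10^{-10}R^{-2}$. Since $\theta_i\le1$ and $r^2n=100R^2$, Lemma 1 yields

$$\log\det\Big(I+r^2\sum_iu_i\otimes u_i\Big)\le\frac n{2000}+\sum_{j=1}^n\log\big(1+100R^2\mu_j(T)\big).$$

We have $\|u_i\|\le G/\varepsilon$, so each of the first $m$ terms is at most $\log(1+100G^2R^2/\varepsilon^2)\le9\Gamma$. For $j\ge m$, Lemma 4 gives

$$\log\big(1+100R^2\mu_{j+1}(T)\big)\le4\cdot10^5\log\Big(1+\frac{\lambda_jR^2}\varepsilon\Big)+8\cdot10^{-5}.$$

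Insert these bounds in (13), and use $\log n\le n/2000+7$ and $\Gamma\ge\log2$. The result is

$$4.2\cdot10^{-4}\,n\le22m\Gamma+4\cdot10^5\,\Sigma .$$

Hence $n<C(m\Gamma+\Sigma)$, which contradicts (12). $\square$

**Remark 1.** By (11), this proof uses (A2) only at one point within distance $10^5R$ of $x_*$. Theorem 1 therefore needs the profile only on a bounded set.

When the eigenvalues decay slowly or not at all, we place Algorithm 2 inside an accelerated scheme.

**Algorithm 3.** The input is $x^0$, $R$, $\varepsilon$, and integers $n,K\ge1$.

**Step 0.** Put $y^0=z^0=x^0$, $\gamma=\varepsilon K^2/(4R^2)$, and $J=\lceil\log_2(10K)\rceil$. Put $A_k=k^2/4$, $\beta_k=A_{k+1}-A_k$, and $\tau_k=\beta_k/A_{k+1}$. Perform Steps 1 and 2 for $k=0,\dots,K-1$, and return $y^K$.

**Step 1.** Define
$$f_k(z)=A_{k+1}f\big((1-\tau_k)y^k+\tau_kz\big),\qquad g_k(z)=\beta_k\bar g(z)+\frac\gamma2\|z-z^k\|^2 .$$
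Put $w^0=z^k$. For $l=0,\dots,J-1$, let $w^{l+1}$ be the output of Algorithm 2 for $f_k+g_k$, with center $w^l$, radius $R_l=2^{1-l}R$, and parameter $n$.

**Step 2.** Put $z^{k+1}=w^J$ and $y^{k+1}=(1-\tau_k)y^k+\tau_kz^{k+1}$.

**Theorem 2.** *Assume (A1) and (A2), and let $\|\nabla f(x)-\nabla f(y)\|\le G$ on $B(x^0,3R)$. Suppose that, for some $m\geq1$,*

$$K\ge8R\sqrt{C\lambda_m/\varepsilon},\qquad n\ge2Cm\log(2+160GR/\varepsilon).$$

*Then Algorithm 3 makes at most $KJ(n+1)$ calls, and $F(y^K)-F_*\le\varepsilon$.*

**Proof.** All the points $y^k$, $z^k$, and $w^l$ lie in $B$. Since $A_{k+1}\tau_k^2\le1$, the function $f_k$ has profile $\lambda$. Its gradients differ by at most $\beta_kG\le KG$ on $B(w^l,R_l)\subseteq B(x^0,3R)$. The function $F_k=f_k+g_k$ is $\gamma$-strongly convex, and its minimizer $p^k$ lies in $B$. Thus $\|w^0-p^k\|\le R_0$.

Suppose that $\|w^l-p^k\|\le R_l$ for some $l<J$, and put $\varepsilon_l=\gamma R_l^2/8$. We have $\gamma\ge16C\lambda_m$ and $R_l\ge R/(5K)$. Therefore

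$$\frac{\lambda_jR_l^2}{\varepsilon_l}\le\frac1{2C}\quad(j\ge m),\qquad\frac{KGR_l}{\varepsilon_l}\le\frac{160GR}\varepsilon .$$

So (12) holds for this run, and Theorem 1 gives

$$F_k(w^{l+1})-F_k(p^k)\le\varepsilon_l=\frac\gamma2R_{l+1}^2 .$$

Strong convexity then gives $\|w^{l+1}-p^k\|\le R_{l+1}$. By induction, with $e=R_J\le R/(5K)$,

$$F_k(z^{k+1})\le F_k(p^k)+\frac\gamma2e^2,\qquad\|x_*-z^{k+1}\|^2\le\|x_*-p^k\|^2+4Re .$$

Below, terms multiplied by $A_0=0$ are omitted. The convexity of $g$, the strong convexity of $F_k$, and the convexity of $f$ give, in turn,

$$\begin{aligned}A_{k+1}F(y^{k+1})&\le A_kg(y^k)+F_k(z^{k+1})\\&\le A_kg(y^k)+F_k(x_*)-\frac\gamma2\|x_*-p^k\|^2+\frac\gamma2e^2\\&\le A_kF(y^k)+\beta_kF_*+\frac\gamma2\big(\|x_*-z^k\|^2-\|x_*-z^{k+1}\|^2+e^2+4Re\big).\end{aligned}$$

Here $e^2+4Re\le R^2/K$. Summing over $k$ yields $A_K(F(y^K)-F_*)\le\gamma R^2=A_K\varepsilon$. $\square$

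**Remark 2.** If $\lambda$ and $G$ are unknown, one can run Algorithm 3 for all pairs $(n,K)$ of powers of two, in order of increasing $nK$, and keep the best point. This reaches accuracy $\varepsilon$ at the price of one more logarithmic factor, although it gives no stopping test.

We now turn to the lower bound. Let $\mathcal D_n$ be the set of powers of two $1,2,4,\dots$ that are smaller than $2n$, and put

$$S_n=\sum_{m\in\mathcal D_n}\frac1{m^2\lambda_m}.$$

**Theorem 3.** *Let $H$ be infinite-dimensional, let $n=k+1$, and suppose that $0<\lambda_m<\infty$ for all $m<2n$. For every deterministic method making $k$ calls, there is a convex $C^2$ function $f$, with Hessians of rank at most $n$, such that (A1) and (A2) hold with $g=0$ and the output $\hat x$ satisfies*

$$f(\hat x)-\min f\ge10^{-6}\,\frac{R^2}{n^2S_n}.\tag{14}$$

*This remains true if each call also returns the Hessian. For a randomized method whose calls and output lie in a fixed bounded set, there is such an $f$ for which (14) holds with probability at least $\frac12$.*

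**Proof.** *Step 1: a smoothed positive part.* For $p\in[0,1]$, define

$$\Lambda(p)=\sqrt{1-p}\,\min_{m\in\mathcal D_n}\lambda_m\,mp\,(1+m^2p^2),\qquad\delta=\int_0^1\frac{p\,dp}{\Lambda(p)} .$$

Splitting the following integrals at $p=\frac12$ gives

$$\delta\le\sum_{m\in\mathcal D_n}\frac1{m\lambda_m}\int_0^1\frac{dp}{(1+m^2p^2)\sqrt{1-p}}\le\sum_{m\in\mathcal D_n}\frac1{m\lambda_m}\Big(\frac\pi{\sqrt2\,m}+\frac{\sqrt2}m\Big)\le4S_n .$$

The map $p\mapsto\delta+\int_p^1du/\Lambda(u)$ is a decreasing bijection from $(0,1]$ onto $[\delta,\infty)$. Let $p(t)$ be its inverse, extended by $p(t)=1$ for $t\le\delta$. Since $\Lambda(1)=0$, this function is $C^1$, with $p'=-\Lambda(p)$. Moreover, $\int_0^\infty p(t)\,dt=2\delta$.

It follows that $\chi(t)=\int_0^t(1-p(u))\,du$ is convex and $C^2$, and that

$$\chi'=1-p,\qquad\chi''=\Lambda(p),\qquad\chi(t)=0\ \ (t\le\delta),\qquad\max\{0,t-2\delta\}\le\chi(t)\le\max\{0,t\}.$$

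*Step 2: a nested maximum.* For $y=(y_0,\dots,y_n)\in\mathbb R^{n+1}$, put

$$h_n(y)=y_n,\qquad h_i(y)=y_i+\chi\big(h_{i+1}(y)-y_i\big)\quad(i=n-1,\dots,0).$$

Since $\chi$ is convex and nondecreasing, each $h_i$ is convex and $C^2$. Step 1 gives

$$\max\{y_i,\,h_{i+1}-2\delta\}\le h_i\le\max\{y_i,\,h_{i+1}\}.\tag{15}$$

Fix $y$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis. For $i<n$, put $p_i=p(h_{i+1}(y)-y_i)$ and $v_i=\nabla h_{i+1}(y)-\mathbf e_i$. Put also $p_n=1$, $\sigma_0=1$, and $\sigma_{i+1}=(1-p_i)\sigma_i$. The chain rule gives

$$\nabla h_i=p_i\mathbf e_i+(1-p_i)\nabla h_{i+1}\quad(i<n),\qquad\nabla^2h_0=\sum_{i<n}\sigma_i\Lambda(p_i)\,v_i\otimes v_i .\tag{16}$$

In particular, every $\nabla h_i$ is a probability vector.

*Step 3: the spectrum.* We claim that

$$\mu_j\big(\nabla^2h_0(y)\big)\le10^4\lambda_j\qquad(1\le j\le n).\tag{17}$$

Put $\nu_i=p_i\sigma_i^{1/3}$. By concavity of the cube root, $\nu_i\le3(\sigma_i^{1/3}-\sigma_{i+1}^{1/3})$. Hence $\sum_{i=0}^n\nu_i\le3$.

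For $z\in\mathbb R^{n+1}$, define $Z_{n+1}=0$ and $Z_i=p_iz_i^2+(1-p_i)Z_{i+1}$. Jensen's inequality and (16) give $\langle\nabla h_i,z\rangle^2\le Z_i$, so

$$\langle v_i,z\rangle^2\le2z_i^2+2Z_{i+1}.$$

For $p\in[0,1]$, we have

$$(1-p)^{1/3}-(1-p)=(1-p)^{1/3}\big(1-(1-p)^{2/3}\big)\ge\tfrac23p\sqrt{1-p}.$$

This implies

$$\sigma_i^{1/3}Z_i-\sigma_{i+1}^{1/3}Z_{i+1}\le\nu_iz_i^2-\tfrac23\nu_i\sqrt{1-p_i}\,Z_{i+1}.$$

Over $i=0,\dots,n$, the left sides sum to $Z_0\ge0$. We obtain the Hardy-type inequality

$$\sum_{i<n}\nu_i\sqrt{1-p_i}\,\langle v_i,z\rangle^2\le5\sum_{i=0}^n\nu_iz_i^2 .\tag{18}$$

Given $j\le n$, choose $m\in\mathcal D_n$ with $j\le m<2j$. The set $\mathcal I=\{i:\nu_i>6/j\}$ has fewer than $j/2$ elements. For each $i\in\mathcal I$, impose $z_i=0$ and, if $i<n$, also $\langle v_i,z\rangle=0$. These conditions define a subspace of codimension less than $j$.

For $i\notin\mathcal I$, we have $m\nu_i\le12$. Since $\sigma_ip_i\le\nu_i$ and $\sigma_ip_i^3=\nu_i^3$,

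$$\sigma_i\Lambda(p_i)\le\lambda_m\,m\sqrt{1-p_i}\,(\nu_i+m^2\nu_i^3)\le145\,\lambda_j\,m\nu_i\sqrt{1-p_i}.$$

On the subspace just defined, (16) and (18) now give

$$\langle\nabla^2h_0\,z,z\rangle\le725\,\lambda_j\sum_{i\notin\mathcal I}m\nu_iz_i^2\le8700\,\lambda_j\|z\|^2 .$$

This proves (17).

*Step 4: the function on $H$.* Let $e^1,\dots,e^n\in H$ be orthonormal, and put $\varrho=R/(4n^{3/2}\delta)$. Define

$$y_0(x)=-4n\delta,\qquad y_i(x)=\frac{\langle e^i,x-x^0\rangle}\varrho\quad(i\ge1),\qquad f(x)=10^{-4}\varrho^2\,h_0(y(x)).$$

The gradient of $f$ is bounded, and its Hessians have rank at most $n$. By (17), it has profile $\lambda$.

By (15), $h_0(y(x))\ge-4n\delta$, with equality at $x_*=x^0-Rn^{-1/2}\sum_ie^i$. This point is at distance $R$ from $x^0$, so (A1) holds.

If $|y_n(x)|<\delta/2$, then (15) gives $h_0(y(x))\ge-\delta/2-2n\delta\ge-3n\delta$. For such $x$,

$$f(x)-\min f\ge10^{-4}\varrho^2n\delta=\frac{10^{-4}R^2}{16n^2\delta}\ge10^{-6}\frac{R^2}{n^2S_n}.\tag{19}$$

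*Step 5: the choice of the vectors.* Let $f^{(i)}$ be defined like $f$, with $h_i$ replaced by $y_i$. It depends only on $e^1,\dots,e^i$. Consider the open set

$$U_i=\{x:\ |y_l(x)|<\delta/2\text{ for all }l\ge i\}.$$

For $i<n$, (15) gives $h_{i+1}-y_i<\delta$ on $U_i$. Hence $f=f^{(i)}$ on $U_i$.

Run the method with its $i$-th call answered by $f^{(i)}$. Denote the call points by $\xi^1,\dots,\xi^k$ and the output by $\xi^n$. The point $\xi^i$ depends on the vectors only through $e^1,\dots,e^{i-1}$. If $\xi^i\in U_i$ for every $i$, this run coincides with the run on $f$, even when Hessians are returned, and (19) gives (14).

For a deterministic method, choose each unit vector $e^i$ orthogonal to $e^1,\dots,e^{i-1}$ and to $\xi^1-x^0,\dots,\xi^i-x^0$. Then $\xi^i\in U_i$ for all $i$.

For a randomized method confined to $B(x^0,M)$, take a uniformly random orthonormal frame in a subspace of dimension $d>n$. Condition on the random choices of the method and on $e^1,\dots,e^{i-1}$. Each $e^l$ with $l\ge i$ is then uniform on the unit sphere of a space of dimension $d-i+1$. Thus

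$$\mathbb E\langle e^l,\xi^i-x^0\rangle^2\le M^2/(d-n).$$

For large $d$, Markov's inequality and a union bound show that $\xi^i\in U_i$ for all $i$ with probability at least $\frac12$. By Fubini's theorem, the same holds for some fixed frame. $\square$

## 4. Optimal Rates and Examples

In this section, $H$ is infinite-dimensional. Let $\mathcal E_k(\lambda)$ be the infimum, over deterministic methods making $k$ calls, of the worst error over all problems satisfying (A1) and (A2).

**Corollary 1.** *Let $\lambda_1<\infty$, let $N=N(\varepsilon)$ be given by (4), and let $k(\varepsilon)$ be the least number of calls with which a deterministic method guarantees error at most $\varepsilon$. There are absolute constants $C_1,C_2>0$ such that*

$$\frac{C_1N}{\sqrt{\log(2N)}}\le k(\varepsilon)+1\le C_2N\log^2\Big(2+\frac{\lambda_1R^2}\varepsilon\Big).$$

**Proof.** For the upper bound, apply Theorem 2 with $G=6\lambda_1R$, an index $m$ attaining (4), and the smallest admissible $n$ and $K$.

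For the lower bound, put $n=k(\varepsilon)+1$. If $\lambda_m=0$ for some $m<2n$, then $N<2n$. Otherwise, Theorem 3 gives $S_n\ge10^{-6}R^2/(n^2\varepsilon)$. The sum $S_n$ has at most $\log_2(4n)$ terms, so some $m<2n$ satisfies

$$m^2\lambda_mR^2/\varepsilon\le10^6n^2\log_2(4n).$$

In both cases, $N\le2n+10^3n\sqrt{\log_2(4n)}$, which implies the claim. $\square$

For polynomial decay, the logarithms disappear except at one exponent.

**Corollary 2.** *Let $\lambda_j=Lj^{-q}$, where $L>0$ and $q\ge0$. For $q\ne2$ and all $k\ge1$,*

$$\mathcal E_k(\lambda)\asymp\frac{LR^2}{k^{\max\{2,q\}}},$$

*with constants depending only on $q$. For $q=2$, the quantity $\mathcal E_k(\lambda)$ lies between absolute multiples of $LR^2/(k^2\log(2k))$ and $LR^2/k^2$.*

*If $q>1$ and the bound $\lambda_j\le Lj^{-q}$ is assumed only for $j\ge m$, then, for each problem satisfying (A1) and (A2), Algorithm 2 has error at most $C_qLR^2n^{-q}$ for all sufficiently large $n$. The constant $C_q$ depends only on $q$.*

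**Proof.** We have $LS_n=\sum_{m\in\mathcal D_n}m^{q-2}$. This is $O(1)$ for $q<2$, $O(\log(2n))$ for $q=2$, and $O(n^{q-2})$ for $q>2$. Theorem 3 gives all the lower bounds, and Lemma 2 gives the upper bounds for $q\le2$.

Let $q>1$ and $X=LR^2/\varepsilon$. Then

$$\sum_{j\ge1}\log(1+Xj^{-q})\le I_qX^{1/q},\qquad I_q=\int_0^\infty\log(1+s^{-q})\,ds<\infty .$$

Choose $\varepsilon=LR^2(2CI_q/n)^q$. The sum in (12) then contributes at most $n/2$ to the right side. The other term is $O(\log n)$, so (12) holds for all large $n$. This proves the last assertion.

When $m=1$, we may take $G=2LR$. The threshold for $n$ then depends only on $q$. Lemma 2 covers the finitely many smaller values of $k$, which completes the case $q>2$. $\square$

**Corollary 3.** *Let $\alpha>0$ with $\alpha\ne\frac12$, and let $\tau>0$. Consider the problems satisfying (A1) in which $f$ is $C^2$, has compact Hessians, and satisfies $\sum_j\mu_j(\nabla^2f(x))^\alpha\le\tau^\alpha$ for all $x$. On this class, the optimal deterministic error after $k\geq1$ calls has the order $\tau R^2k^{-\max\{2,1/\alpha\}}$, with constants depending only on $\alpha$.*

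**Proof.** These functions have profile $(\tau j^{-1/\alpha})$, so Corollary 2 gives the upper bound.

For the lower bound, fix $q$ strictly between $2$ and $1/\alpha$, put $n=k+1$, and define $L$ by $L^\alpha\sum_{j\le n}j^{-q\alpha}=\tau^\alpha$. The function of Theorem 3 for the profile $(Lj^{-q})$ has Hessians of rank at most $n$, so it belongs to the class.

If $\alpha>\frac12$, then $q<2$ and $L\asymp\tau$. If $\alpha<\frac12$, then $q>2$ and $L\asymp\tau n^{q-1/\alpha}$. In each case, (14) gives the stated order. $\square$

In particular, a bound on the trace of the Hessian does not improve the order $k^{-2}$ for general convex functions. For quadratics, (3) gives $k^{-3}$ up to logarithms.

**Example 1.** On $\mathbb R^d$ with $d\geq2$, the function $f(x)=\log\sum_ie^{x_i}$ has Hessian $\operatorname{diag}(p)-p\otimes p$, where $p=\nabla f(x)$ is a probability vector. It therefore has profile $(1/j)$. However, a matrix that dominates all its Hessians has every diagonal entry at least $\frac14$, and so has trace at least $d/4$. A pointwise profile is thus much weaker than smoothness with respect to one fixed operator.

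**Example 2.** Suppose that a signal is observed through bounded linear operators $T_1,\dots,T_l$ with data $b_1,\dots,b_l$, and let

$$f(x)=\varphi\big(\tfrac12\|T_1x-b_1\|^2,\dots,\tfrac12\|T_lx-b_l\|^2\big).$$

Here $\varphi$ is convex and $C^1$, with nonnegative partial derivatives whose sum is at most one. The gradient of $f$ is bounded on bounded sets, but it need not be Lipschitz, or even Hölder continuous.

If $v$ is orthogonal to the $l$ vectors $T_i^*(T_ix-b_i)$, then

$$f(x\pm tv)\le f(x)+\tfrac12t^2\max_i\|T_iv\|^2 .$$

Hence (A2) holds with $\lambda_j=\infty$ for $j\le l$ and $\lambda_j=L:=\max_i\|T_i\|^2$ for $j>l$. For any regularizer $g$ satisfying (A1), Theorem 2 reaches accuracy $\varepsilon$ in $O(l(1+R\sqrt{L/\varepsilon}))$ calls, up to logarithms. The method needs no separate access to $\varphi$ or to the operators.

If the operators are compact, we may also take $\lambda_{l+j}=\mu_j(\sum_iT_i^*T_i)$. When these numbers are $O(j^{-q})$ with $q>2$, Corollary 2 gives the error $O(n^{-q})$.

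## 5. Conclusions

We have determined, up to logarithms, how many calls a deterministic method needs to minimize $f+g$ in infinite dimensions under an arbitrary finite pointwise profile of $f$. For polynomial decay, there is a threshold at $q=2$. Below it, the decay does not improve the worst-case order. Above it, Algorithm 2 attains the optimal order $k^{-q}$ without knowing the spectrum, and it keeps this asymptotic rate when finitely many eigenvalues are unbounded.

These are results about information. The constants are large, the work spent on the stepsizes in (6) is not counted, and we report no numerical experiments. The logarithmic gap at $q=2$ remains open. So does the question of whether the same rates can be reached with a bounded number of proximal evaluations per call.
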